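# On the Hierarchy of Nonnegative Quartic Forms: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Li and Zhang showed that six natural cones of quartic forms in $n\ge 6$ variables form a strictly increasing chain. The hardest step, which they quote from the literature, is the existence of a form that is convex and a sum of squares but not sos-convex. We give a short, self-contained proof of the whole chain for every $n\ge 4$, the largest possible range. For the hard step we move seven vertices of a cube slightly into general position, add the fourth powers of the associated linear forms, and subtract a small multiple of one more fourth power. The result is convex because two planes cannot cover the seven points, and a trace identity shows that it is not sos-convex. We also give an explicit instance in four variables that can be checked by hand.

**Keywords** Nonnegative quartic forms · Super-symmetric tensors · Sums of squares · SOS-convexity

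**Mathematics Subject Classification** 15A69 · 14P99 · 90C25

## 1 Introduction

A quadratic form is nonnegative exactly when it is convex, and exactly when it is a sum of squares (SOS). In degree four these properties separate. Jiang, Li and Zhang [12, Theorem 4.1] arranged six of the resulting cones in a chain and proved that all five inclusions are strict when $n\ge 6$. Two of the gaps are shown by very small examples. Two more are dual to each other and go back to Hilbert [11]; see Reznick [14]. The remaining one concerns the sos-convexity of Helton and Nie [10]:

> Why can a quartic form be convex and SOS without being sos-convex?

The first convex polynomial that is not sos-convex, found by Ahmadi and Parrilo [2], has degree eight. For quartics, [12] cites a six-variable example from [3], whose verification is the simplest earlier argument known to us. One first proves that Choi's biquadratic form [7] is nonnegative, and then that it is not SOS. Next one adds a large quartic term and estimates the blocks of the Hessian to obtain convexity, following Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1, Theorem 2.3]. Finally, sos-convexity of the sum would make Choi's form SOS [1, Theorem 2.5]. Naskar and Singh [13] recently gave another six-variable example, with convexity certified by computed Gram matrices.

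In four variables, Ahmadi and Parrilo [3] used semidefinite programming to find a convex quartic form that is not sos-convex. El Khadir [9] later proved that every convex quartic form in four variables is SOS. Together these results extend the chain to $n\ge4$, so that range is not itself new.

The contribution of this note is the proof. It treats the hard gap directly in four variables, with no nonnegative non-SOS form as input, no estimates of Hessian blocks, and no computer certificate. Their place is taken by one trace identity and the inequality $3+3<7$. It was observed in [3, Remark 5.2] that convexity and sos-convexity differ in the same cases as nonnegativity and SOS, with no evident link between the two facts. For quartic forms, our proof obtains both gaps from one configuration of points.

## 2 Preliminaries

### 2.1 Notations

We follow the notation of [12]. A quartic form $f$ on $\mathbf R^n$ is identified with the super-symmetric tensor $\mathcal F$ for which $f(x)=\mathcal F(x,x,x,x)$. Then $y^{\mathrm T}\nabla^2f(x)y=12\,\mathcal F(x,x,y,y)$. The entrywise inner product is written $\bullet$, and for an $n\times n$ matrix $X$ we put
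$$\mathcal F(X,X)=\sum_{i,j,k,\ell}\mathcal F_{ijk\ell}X_{ij}X_{k\ell}.$$
For $f(x)=(a^{\mathrm T}x)^4$ and any quartic form $g$ with tensor $\mathcal G$,
$$\mathcal F(x,x,y,y)=(a^{\mathrm T}x)^2(a^{\mathrm T}y)^2,\qquad \mathcal F(X,X)=(a^{\mathrm T}Xa)^2,\qquad \mathcal F\bullet\mathcal G=g(a). \tag{1}$$

### 2.2 The Six Cones

**Definition 2.1** *A quartic form $f$ is*

- *a sum of powers (SOP), $f\in\mathbf\Sigma^4_{n,4}$, if it is a sum of fourth powers of linear forms;*
- *matrix PSD, $f\in\mathbf S_+^{n^2\times n^2}$, if $\mathcal F(X,X)\ge0$ for every matrix $X$;*
- *sos-convex, $f\in\mathbf\Sigma^2_{\nabla^2_{n,4}}$, if $\mathcal F(x,x,y,y)=\sum_s(x^{\mathrm T}A^sy)^2$ for finitely many matrices $A^s$;*
- *convex, $f\in\mathbf S^{n^4}_{\rm cvx}$, if $\mathcal F(x,x,y,y)\ge0$ for all $x,y$;*
- *SOS, $f\in\mathbf\Sigma^2_{n,4}$, if it is a sum of squares of quadratic forms;*
- *PSD, $f\in\mathbf S_+^{n^4}$, if $f(x)\ge0$ for all $x$.*

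The third condition is the usual factorization $\nabla^2f(x)=M(x)^{\mathrm T}M(x)$, where $M(x)$ has rows $\sqrt{12}\,x^{\mathrm T}A^s$. The matrices $A^s$ need not be symmetric.

### 2.3 The Main Result and the Plan of the Paper

**Theorem 2.2** *For every $n\ge4$,*
$$\mathbf\Sigma^4_{n,4}\subsetneq\mathbf S_+^{n^2\times n^2}\subsetneq\mathbf\Sigma^2_{\nabla^2_{n,4}}\subsetneq\left(\mathbf\Sigma^2_{n,4}\cap\mathbf S^{n^4}_{\rm cvx}\right)\subsetneq\mathbf\Sigma^2_{n,4}\subsetneq\mathbf S_+^{n^4}. \tag{2}$$

The range cannot be enlarged, since every PSD quartic form in at most three variables is SOS [11].

Section 3 proves the inclusions and the strictness of all but the third, using classical ideas. Section 4 contains the new argument and finishes the proof. Neither section relies on a cited result. Section 5, which is not needed for the theorem, makes the construction explicit.

## 3 The Inclusions and Four of the Gaps

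### 3.1 The Inclusions

An SOP form is matrix PSD by (1). If $f$ is matrix PSD, then the nonnegative quadratic form $\mathcal F(X,X)$ can be written as $\sum_s(A^s\bullet X)^2$, and the choice $X=xy^{\mathrm T}$ shows that $f$ is sos-convex. An sos-convex form is clearly convex, and setting $y=x$ shows that it is SOS. The last two inclusions are immediate.

Adding variables on which a form does not depend changes none of the properties in Definition 2.1: pad with zeros in one direction, and restrict in the other. It therefore suffices to separate consecutive cones by forms in at most four variables. Two cases are quick; compare [12, Examples 4.1 and 4.2].

**Example 3.1** *(SOS but not convex)* The square $x_1^2x_2^2$ vanishes at $(1,0)$ and $(0,1)$ and is positive at their midpoint.

**Example 3.2** *(Sos-convex but not matrix PSD)* For $f=(x_1^2+x_2^2)^2+6(x_1^2+x_2^2)x_3^2+x_3^4$ on $\mathbf R^3$,
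$$\mathcal F(x,x,y,y)=(x^{\mathrm T}y)^2+\tfrac13(x_1y_2-x_2y_1)^2+(x_1y_3+x_3y_1)^2+(x_2y_3+x_3y_2)^2,$$
whereas $X=\operatorname{Diag}(1,1,-1)$ gives $\mathcal F(X,X)=3+\frac23-4<0$.

### 3.2 The Cube

The other three gaps come from the vertices $(\pm1,\pm1,\pm1,1)$ of a cube, the configuration with which Robinson [15] made Hilbert's method explicit. We number them as the columns of
$$[\,v^1\ \cdots\ v^8\,]=\left[\begin{array}{rrrr|rrrr}1&1&-1&-1&1&-1&-1&1\\1&-1&1&-1&-1&1&-1&1\\-1&1&1&-1&-1&-1&1&1\\1&1&1&1&1&1&1&1\end{array}\right].$$

**Lemma 3.1** *Up to scaling, the only linear relation among the matrices $v^j(v^j)^{\mathrm T}$ is*
$$\sum_{j=1}^4v^j(v^j)^{\mathrm T}=\sum_{j=5}^8v^j(v^j)^{\mathrm T}. \tag{3}$$
*In particular, any seven of them are linearly independent.*

*Proof.* The eight square-free monomials in $v_1,v_2,v_3$ form an orthogonal basis of the functions on the vertex set. The entries of $vv^{\mathrm T}$ run through all of these except $v_1v_2v_3$. Hence $\sum_vc(v)\,vv^{\mathrm T}=0$ exactly when $c$ is a multiple of $v_1v_2v_3$. □

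**Example 3.3** *(Matrix PSD but not SOP, and PSD but not SOS)* Put $z_j=(v^j)^{\mathrm T}x$ and
$$f=7\sum_{j=1}^7z_j^4-z_8^4,\qquad g=z_5^2z_6^2+z_6^2z_7^2+z_7^2z_5^2+z_8^4+4z_5z_6z_7z_8 .$$
By (3), $(v^8)^{\mathrm T}Xv^8$ is a signed sum of the other seven numbers $(v^j)^{\mathrm T}Xv^j$. So $f$ is matrix PSD by (1) and the Cauchy–Schwarz inequality. The form $g$ is PSD by the arithmetic-geometric mean inequality.

At $v^1,\dots,v^4$ the vector $(z_5,z_6,z_7,z_8)$ is a permutation of $(2,2,2,-2)$. At $v^j$ with $j\ge5$ its only nonzero entry is $z_j=4$. Thus $g$ vanishes at $v^1,\dots,v^7$, and
$$\mathcal F\bullet\mathcal G=-g(v^8)=-256.$$
A representation $f=\sum_s((a^s)^{\mathrm T}x)^4$ would give $\mathcal F\bullet\mathcal G=\sum_sg(a^s)\ge0$. A representation $g=\sum_s(x^{\mathrm T}A^sx)^2$ would give $\mathcal F\bullet\mathcal G=\sum_s\mathcal F(A^s,A^s)\ge0$. So neither exists.

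Here $g$ is the form of Choi and Lam [8] in other coordinates, and $f$ is a Cayley–Bacharach functional of the kind studied by Blekherman [6]. Pairing a matrix PSD form with the Choi–Lam form is also the idea of [12, Example 3.2].

## 4 Convex SOS Forms That Are Not SOS-Convex

It remains to prove the following statement.

**Proposition 4.1** *There are $u^1,\dots,u^7\in\mathbf R^4$ such that, with $w=u^1+u^2$, the form*
$$f(x)=\sum_{j=1}^7\left((u^j)^{\mathrm T}x\right)^4-\epsilon\,(w^{\mathrm T}x)^4 \tag{4}$$
*is convex and SOS but not sos-convex for all sufficiently small $\epsilon>0$.*

### 4.1 An Inequality for SOS-Convex Forms

By Example 3.2, $\mathcal F(Q,Q)$ can be negative for an sos-convex form. The next lemma shows that only the skew-symmetric parts of the matrices $A^s$ can cause this.

**Lemma 4.2** *Let $Q^1,Q^2,Q^3$ be symmetric matrices such that*
$$\sum_{t=1}^3\operatorname{tr}(KQ^tKQ^t)\ge0\quad\text{for every skew-symmetric }K. \tag{5}$$
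*Then $\sum_t\mathcal F(Q^t,Q^t)\ge0$ for every sos-convex quartic form $\mathcal F$.*

*Proof.* Comparing coefficients in $\mathcal F(x,y,x,y)=\sum_s(x^{\mathrm T}A^sy)^2$ gives
$$2\mathcal F_{ijk\ell}=\sum_s\left(A^s_{ij}A^s_{k\ell}+A^s_{i\ell}A^s_{kj}\right).$$
Let $Q$ be symmetric. Contract this equation once with $Q_{ij}Q_{k\ell}$ and once with $Q_{ik}Q_{j\ell}$. By super-symmetry the left side becomes $2\mathcal F(Q,Q)$ both times, so
$$2\mathcal F(Q,Q)=\sum_s\left[(A^s\bullet Q)^2+\operatorname{tr}(A^sQA^sQ)\right],\qquad \mathcal F(Q,Q)=\sum_s\operatorname{tr}\left(A^sQ(A^s)^{\mathrm T}Q\right).$$
Subtract, and put $K^s=A^s-(A^s)^{\mathrm T}$. As $QK^sQ$ is skew-symmetric, $\operatorname{tr}(A^sQK^sQ)=\frac12\operatorname{tr}(K^sQK^sQ)$. Therefore
$$\mathcal F(Q,Q)=\sum_s\left[(A^s\bullet Q)^2+\tfrac12\operatorname{tr}(K^sQK^sQ)\right].$$
Now sum over $Q=Q^1,Q^2,Q^3$ and use (5). □

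### 4.2 Moving the Vertices

**Lemma 4.3** *There are $u^1,\dots,u^7\in\mathbf R^4$, any four of them linearly independent, and symmetric matrices $Q^1,Q^2,Q^3$ satisfying (5), such that $(u^j)^{\mathrm T}Q^tu^j=0$ for all $j,t$, and $w^{\mathrm T}Q^1w\neq0$ for $w=u^1+u^2$.*

*Proof.* Let $D^t=\operatorname{Diag}(v^{4+t})$ for $t=1,2,3$. Then $(v^j)^{\mathrm T}D^tv^j=\operatorname{tr}D^t=0$ for all $j$, and $\sum_tD^t_{ii}D^t_{kk}=-1$ for $i\ne k$. For skew-symmetric $K$ we thus have
$$\sum_t\operatorname{tr}(KD^tKD^t)=-\sum_{i\ne k}K_{ik}^2\sum_tD^t_{ii}D^t_{kk}=\sum_{i\neq k}K_{ik}^2,$$
which is positive definite in $K$. Also $(v^1+v^2)^{\mathrm T}D^1(v^1+v^2)=8$.

For $u=(u^1,\dots,u^7)$ near $v=(v^1,\dots,v^7)$, let $Q^t$ be the orthogonal projection of $D^t$ onto the space of symmetric matrices orthogonal to all $u^j(u^j)^{\mathrm T}$. By Lemma 3.1 these seven matrices are linearly independent near $v$. So $Q^t$ is continuous in $u$ there, and it equals $D^t$ at $u=v$. Positive definiteness and nonvanishing are open conditions, so (5) and $w^{\mathrm T}Q^1w\neq0$ hold on a neighborhood of $v$. Choose $u$ in this neighborhood outside the zero set of the product of its $4\times4$ minors, which is a nonzero polynomial. □

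*Proof of Proposition 4.1.* Take $u^j$ and $Q^t$ from Lemma 4.3.

*The form is convex.* By (1),
$$\mathcal F(x,x,y,y)=\sum_{j=1}^7\left((u^j)^{\mathrm T}x\right)^2\left((u^j)^{\mathrm T}y\right)^2-\epsilon\,(w^{\mathrm T}x)^2(w^{\mathrm T}y)^2 .$$
Let $x,y$ be unit vectors. At most three of the $u^j$ are orthogonal to $x$, and at most three to $y$. Since $3+3<7$, the sum over $j$ is positive. By compactness it has a positive minimum over all such pairs, so $f$ is convex for small $\epsilon$.

*The form is SOS.* For $\epsilon\le\frac18$ this follows by putting $a=(u^1)^{\mathrm T}x$ and $b=(u^2)^{\mathrm T}x$ in
$$a^4+b^4-\tfrac18(a+b)^4=\tfrac18(a-b)^4+\tfrac34(a^2-b^2)^2. \tag{6}$$

*The form is not sos-convex.* By (1) and Lemma 4.3,
$$\sum_t\mathcal F(Q^t,Q^t)=-\epsilon\sum_t(w^{\mathrm T}Q^tw)^2<0,$$
which Lemma 4.2 excludes for an sos-convex form. □

Together with Section 3, this proves Theorem 2.2.

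The counting step is familiar from unextendible product bases [5] and from phase retrieval [4]. Terhal [16] obtained indecomposable positive maps by subtracting a small term from a strictly positive sum of squared products. The additional difficulty here is that the biquadratic form has to be a Hessian. Lemmas 4.2 and 4.3 supply the separating functional under that constraint.

## 5 An Explicit Instance

The argument above works equally well with eight vectors, which allows a symmetric choice with small integer entries.

**Example 5.1** *(Convex and SOS but not sos-convex, $n=4$)* Let
$$f(x)=\sum_{i=1}^4x_i^4+\sum_{i=1}^4(Ux)_i^4-10^{-10}(x_1+x_2)^4,\qquad U=\left[\begin{array}{rrrr}1&2&-2&-2\\-2&1&2&-2\\2&-2&1&-2\\2&2&2&1\end{array}\right].$$
The vectors $u$ are now the four unit coordinate vectors and the four rows of $U$, and $w=(1,1,0,0)^{\mathrm T}$. The form is SOS by (6).

For convexity, we first check that all minors of $U$ are nonzero. The entries are nonzero, and $UU^{\mathrm T}=13I$ then settles orders three and four. A minor of order two is odd, congruent to $2$ modulo $4$, or equal to $\pm8$, according as it contains two, one or no diagonal entries of $U$. Hence any four of the eight vectors form a basis, with integer determinant.

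By Cramer's rule and Hadamard's inequality, the coordinates of $w$ in such a basis have absolute value at most $\sqrt{2\cdot13^3}<75$. So, for each $x$, the inequality $|u^{\mathrm T}x|\ge|w^{\mathrm T}x|/300$ fails for at most three of the vectors $u$. Given $x$ and $y$, some $u$ satisfies it for both. Since $300^4<10^{10}$, we get $\mathcal F(x,x,y,y)\ge0$.

Finally, define the symmetric matrix $Q^1$ by
$$\tfrac12x^{\mathrm T}Q^1x=x_1x_2+x_3x_4-3(x_1x_3-x_2x_4),$$
and obtain $Q^2,Q^3$ by permuting the indices $1,2,3$ cyclically. These three quadratic forms vanish at all eight vectors, and $w^{\mathrm T}Q^1w=2$. For skew-symmetric $K$ put $p=(K_{41},K_{42},K_{43})$, $r=(K_{23},K_{31},K_{12})$ and $c=p+r$. Expanding gives
$$\operatorname{tr}(KQ^1KQ^1)=2(3c_2+c_3)^2+40(p_1r_1-p_2r_2-p_3r_3).$$
The cyclic sum of this expression is
$$4\|c\|^2+6(c_1+c_2+c_3)^2+10\|p-r\|^2\ge0 .$$
Thus (5) holds while $\sum_t\mathcal F(Q^t,Q^t)<0$, and $f$ is not sos-convex by Lemma 4.2.
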